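# A deterministic (5/2 + ε)-approximation algorithm for the *k*-means problem with penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the $k$-means problem with penalties, we place at most $k$ centers in $\mathbb R^\ell$, and each client pays either its squared distance to the nearest center or its own penalty. We give a deterministic polynomial-time $(5/2+\varepsilon)$-approximation algorithm for arbitrary penalties and arbitrary dimension. The factor $5/2$ is lost only on the connection cost of the optimum, while its penalty cost is multiplied by $1+\varepsilon$. This improves the quasi-polynomial-time $(6.357+\varepsilon)$-approximation of Ren et al. (2022). It also improves the ratio $11/3+\varepsilon$ of Byrka et al. (2026b) for the special case without penalties.

**Keywords:** $k$-means problem with penalties; linear program; approximation algorithm; iterative rounding

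## 1. Introduction

Clustering is a basic task of unsupervised learning, and $k$-means is its most widely used model. Given a set $\mathcal D\subseteq\mathbb R^\ell$ of $n$ clients and an integer $k$, it asks for $k$ centers minimizing the total squared distance from the clients to their nearest centers.

The problem is NP-hard, and its approximation ratio in high dimension has been lowered repeatedly. Local search gives $9+\varepsilon$ (Kanungo et al., 2004). The primal-dual method gives $6.357+\varepsilon$ (Ahmadian et al., 2017) and $5.912+\varepsilon$ (Cohen-Addad et al., 2022). Dual fitting gives $4+\varepsilon$ (Charikar et al., 2026) and $3+\ln2+\varepsilon$ (Anand et al., 2026). Most recently, Byrka et al. (2026a,b) reached $11/3+\varepsilon$ by iterative randomized rounding.

A few remote clients can dominate this objective, so it is natural to let client $j$ go unserved at a price $p_j\ge0$. In the resulting *$k$-means problem with penalties*, we choose a set $S$ of at most $k$ centers and a set $P\subseteq\mathcal D$ to minimize $\sum_{j\notin P}d^2(j,S)+\sum_{j\in P}p_j$. Large penalties recover $k$-means.

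For this problem, Zhang et al. (2019) obtained the ratio $25+\varepsilon$ and Feng et al. (2019) obtained $19.849+\varepsilon$. Ren et al. (2022) reached $6.357+\varepsilon$ in time $n^{O(\varepsilon^{-1}\log n)}$.

Our main contribution (Theorem 1) is a deterministic polynomial-time algorithm with ratio $5/2+\varepsilon$. It builds on the framework of Byrka et al. (2026a), in which fractional facilities open at rates equal to their weights, each is removed at rate one, and a potential tracks each client. A preprint of OpenAI (2026) modifies the same framework for metric $k$-median. Our improvement comes from two ingredients.

- The removal rates of a facility are determined by its clients, through a concave program. This gives an exact balance identity even when clients are fractionally penalized to different extents.
- The potential of a client includes the squared distances between pairs of its facilities. The decrease of this term pays for the inner products left by the balance identity.

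Several other ideas are adapted from earlier work. Byrka et al. (2026b) use a different pairwise term for $k$-median, and they observe that a client's surviving facilities stay useful after one of its facilities opens. They also control the number of centers by splitting large operations and tracking a convex function of the total opening. Our last rounding step follows Krishnaswamy et al. (2018). The separate treatment of stable instances follows Awasthi et al. (2010) and Cohen-Addad et al. (2025). We prove the versions that we need.

### 1.1 Organization

Section 2 gives the relaxation and a coarse rounding lemma. Section 3 analyzes a single rounding step. Section 4 presents the full algorithm with its ratio and running time. Section 5 discusses the limits of the method.

## 2. Preliminaries

We first make the set of possible centers finite. The mean of $t$ independent uniform samples from a cluster serves it at an expected cost of $1+1/t$ times the optimal one-center cost (Inaba et al., 1994). Restricting the centers to means of multisets of $\lceil1/\varepsilon\rceil$ clients therefore increases connection costs by a factor of at most $1+\varepsilon$. So it suffices to treat the following problem.

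**Definition 1.** *(Discrete $k$-means with penalties) We are given finite sets of clients $\mathcal D$ and facilities $\mathcal F$ in $\mathbb Q^\ell$, rational penalties $p_j\ge0$, and an integer $k\ge1$. Let $c(j,i)=d^2(j,i)=\|j-i\|^2$ and $c(j,S)=\min_{i\in S}c(j,i)$, with $c(j,\emptyset)=\infty$. We seek $S\subseteq\mathcal F$ with $|S|\le k$ minimizing*
$$\operatorname{cost}(S)=\sum_{j\in\mathcal D}\min\{p_j,c(j,S)\}.$$

Let $\mathrm{OPT}_t$ be the optimum with at most $t$ centers. For real $t\ge0$, let $\mathrm{LP}(t)$ be the value of the following program, in which connection costs are scaled by $5/2$:
$$
\begin{aligned}
\min\quad&\frac52\sum_{i,j}c(j,i)x_{ij}+\sum_jp_j\Big(1-\sum_ix_{ij}\Big)\\
\text{s.t.}\quad&\sum_ix_{ij}\le1\quad\forall j,\qquad 0\le x_{ij}\le y_i\quad\forall i,j,\qquad\sum_iy_i\le t .
\end{aligned}
$$
The function $\mathrm{LP}(t)$ is convex and nonincreasing, and $\mathrm{LP}(t)\le\frac52\mathrm{OPT}_t$ for integer $t$.

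**Definition 2.** *A fractional system consists of a finite set $I$ of copies of facilities, weights $y_i\in(0,1]$, and a set $F_j\subseteq I$ with $y(F_j)\le1$ for each client $j$. We write*
$$m_j=y(F_j),\qquad r_j=1-m_j,\qquad C_j=\sum_{i\in F_j}y_i\,c(j,i),$$
$$V_{ij}=\sum_{z\in F_j}y_z\|z-i\|^2,\qquad W_j=\sum_{i\in F_j}y_iV_{ij}.$$

Splitting each facility $i$ at the values $x_{ij}$ turns a solution of $\mathrm{LP}(t)$ into a system with $y(I)\le t$ and objective value $\sum_j(\frac52C_j+r_jp_j)$.

For weights $w_i\ge0$ and any point $x$, expanding the squares gives
$$\sum_{i,i'}w_iw_{i'}\|i-i'\|^2\le2\Big(\sum_iw_i\Big)\sum_iw_i\|i-x\|^2.\tag{1}$$
In particular, $W_j\le2m_jC_j$. Throughout, $[a]^+=\max\{a,0\}$.

**Lemma 1.** *Given a fractional system and numbers $q_j\ge0$, we can find in polynomial time a set $S$ with $|S|\le\lceil y(I)\rceil$ and*
$$\sum_j\min\{q_j,c(j,S)\}\le\sum_j(100\,C_j+r_jq_j).$$
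*In particular, for integer $t$ we can find at most $t$ centers of cost at most $40\,\mathrm{LP}(t)$.*

*Proof.* We use the iterative rounding of Krishnaswamy et al. (2018). Let $\hat d(j,i)$ be $d(j,i)$ rounded up to a power of two, with zero unchanged. We maintain sets $E_j$, prices $\pi_j$, and a family $\mathcal A$ of disjoint sets, each labeled with a radius. Initially $E_j=F_j$, $\pi_j=q_j$ and $\mathcal A=\emptyset$. Take an optimal vertex $y'\in[0,1]^I$ of
$$\min\ \sum_j\Big(\sum_{i\in E_j}25\,\hat d(j,i)^2y_i'+(1-y'(E_j))\pi_j\Big)$$
subject to $y'(I)\le\lceil y(I)\rceil$, $y'(E_j)\le1$ for all $j$, and $y'(A)=1$ for all $A\in\mathcal A$. The initial optimum is at most the claimed bound.

Suppose $y'(E_j)=1$ for some $j$. Put $A=E_j$ and $h=\max_{i\in A}\hat d(j,i)$. Reset $\pi_j=25h^2$ and $E_j=\{i\in A:\hat d(j,i)<h\}$. If $A$ meets no member of $\mathcal A$ of radius at most $h$, delete the members it meets and insert $A$ with radius $h$. The point $y'$ stays feasible and keeps its value. We solve the new program and repeat. Each round decreases $\sum_j|E_j|$.

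At the end, no constraint $y'(E_j)\le1$ is tight. The other constraints form a laminar system with integer right-hand sides, so $y'$ is integral and its value is $\sum_j\pi_j$. Let $S$ be its support.

Every point of a set that ever entered $\mathcal A$ with radius $h$ is within $4h$ of $S$. Indeed, the set has diameter at most $2h$. It either contains a point of $S$ or meets a later member of radius at most $h/2$, so induction gives the bound $2h+2h$. Hence a client whose price was last reset to $25h^2$ is within $5h$ of $S$. Thus $\pi_j\ge\min\{q_j,c(j,S)\}$ for all $j$. □

## 3. The Rounding Step and the Main Conclusions

A *state* consists of a list $S$ of opened facilities, a fractional system, and a label *active* or *passive* for each client. We use the following notation.

A. $M=|S|+y(I)$ is the total opening, where $S$ is counted with repetitions.

B. $q_j=\min\{p_j,c(j,S)\}$ is the current cost of client $j$.

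C. $N(i)$ is the set of active clients $j$ with $i\in F_j$.

D. For an active client, $\gamma_j=(2+r_j)/4$. This value is frozen when the client becomes passive. Since $m_j$ will never increase, we always have $\gamma_j(1+m_j)\le1$ and $\gamma_jm_j\le\frac12$.

E. For a passive client, $G_j=\gamma_j\sum_{i\in F_j}y_i[q_j-c(j,i)]^+$. Note that $G_j\le q_j/2$.

The potential is $\Phi=\sum_j\Phi_j$, where
$$
\Phi_j=\begin{cases}r_jq_j+\frac{19}{10}C_j+\frac3{10}W_j,&j\text{ active},\\[2pt] q_j-G_j,&j\text{ passive}.\end{cases}
$$
In both cases $\Phi_j$ is nondecreasing in $q_j$. For an active client, (1) gives $\Phi_j\le r_jq_j+\frac52C_j$. We measure the part of the solution that remains to be rounded by
$$Q=\sum_{j\text{ active}}C_j+\sum_{j\text{ passive}}G_j .$$

Algorithm 1 determines the fraction $\theta_{iz}$ of copy $i$ that is removed when copy $z$ opens. Algorithm 2 defines the moves.

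**Algorithm 1** Removal rates of a copy $i$

1. If $N(i)=\emptyset$, set $\theta_{ii}=1$ and $\theta_{iz}=0$ for $z\ne i$, and go to Step 4.
2. For $z\in I$ and $\varphi\in[0,1]^{N(i)}$, let
$$a_z=|N(i)\cap N(z)|,\qquad Z_z(\varphi)=a_z+\sum_{j\in N(i)\setminus N(z)}\varphi_j .$$
Let $(\varphi_{ij})_{j\in N(i)}$ maximize the concave function
$$H(\varphi)=\sum_{z:\,a_z\ge1}y_za_z\ln Z_z(\varphi)+\sum_{j\in N(i):\,r_j>0}r_j\ln(1-\varphi_j).$$
If $r_j=0$, then $H$ is nondecreasing in $\varphi_j$, and we take $\varphi_{ij}=1$.
3. At this maximizer, set $\theta_{iz}=a_z/Z_z$ if $a_z\ge1$, and $\theta_{iz}=0$ otherwise.
4. Set $\tau_i=1-\sum_zy_z\theta_{iz}$.

**Algorithm 2** Moves

- Open$(z,\kappa)$, for $z\in I$ and $\kappa\in[0,1]$: make all clients of $N(z)$ passive, append $z$ to $S$, set $y_z=0$, and multiply each other $y_i$ by $1-\kappa\theta_{iz}$.
- Delete$(i)$: set $y_i=0$.

After a move, copies of weight zero are dropped from $I$ and from every $F_j$.

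Note that $\theta_{iz}\in[0,1]$ and $\theta_{ii}=1$. For $j\in N(i)$, put
$$\eta_{iz}=1-\theta_{iz},\qquad R_{ij}=\sum_{z\in F_j}y_z\eta_{iz},\qquad o_{ij}=\sum_{z\notin F_j}y_z\theta_{iz}.$$

**Lemma 2.** *We have $\tau_i\ge0$. For all $z\in I$ and $j\in N(i)$,*
$$\theta_{iz}\sum_{j'\in N(i)\setminus N(z)}\varphi_{ij'}=\eta_{iz}\,|N(i)\cap N(z)|,\tag{2}$$
$$\varphi_{ij}o_{ij}=R_{ij},\qquad(1-\varphi_{ij})o_{ij}+\tau_i=r_j,\tag{3}$$
$$R_{ij}=\varphi_{ij}(R_{ij}+r_j),\qquad\varphi_{ij}\le m_j.\tag{4}$$

*Proof.* The case $N(i)=\emptyset$ is trivial. Otherwise we drop the index $i$. Identity (2) is the definition of $\theta_z$.

If $r_j>0$, then $\partial H/\partial\varphi_j=o_j-r_j/(1-\varphi_j)$. So either $(1-\varphi_j)o_j=r_j$, or $\varphi_j=0$ and $o_j\le r_j$. In all cases, including $r_j=0$,
$$\varphi_jo_j=[o_j-r_j]^+ .$$
Multiplying (2) by $y_z$ and summing gives $\sum_j\varphi_jo_j=\sum_jR_j$. By definition, $R_j=o_j-r_j+\tau$. Hence $\sum_j[r_j-o_j]^+=|N(i)|\,\tau$, and so $\tau\ge0$. Since $R_j\ge0$, each term of this sum is at most $\tau$, and therefore equals $\tau$. Thus $R_j=[o_j-r_j]^+=\varphi_jo_j$, and (3) follows.

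If $\tau>0$, then $\varphi_j=R_j=0$. If $\tau=0$, then $o_j=R_j+r_j$. This gives the identity in (4). The inequality in (4) is trivial for $r_j=0$, and otherwise follows from $R_j\le m_j$. □

We give Open$(z,1)$ the *rate* $y_z$ and Delete$(i)$ the rate $\tau_i$. For a function $X$ of the state, let $\mathcal LX$ be the rate-weighted sum of its changes $\Delta X$ under these moves. Let $\mathcal L^+X$ be the same sum of $[\Delta X]^+$.

Our aim is to prove $\mathcal L\Phi\le0$. We first isolate the numerical part of the argument. Define
$$v(\eta)=\min\Big\{\frac9{10}\sqrt\eta,\ \frac32\eta\Big\},\qquad A(v)=\frac{16}{15}+\frac{60}{23}\Big(\frac{13}{15}-v\Big)^2,$$
$$f(r)=\frac{93}{160}-\frac3{20}r+\frac9{20}r^2 .$$

**Lemma 3.** *Let $\eta\in(0,1]$, $r\in[0,1]$ and $\varphi\in[0,1-r]$. Put $v=v(\eta)$, $\gamma=(2+r)/4$ and $X=v\cdot((1-\eta)\varphi-\eta)/\eta$. Then there is $\lambda\in[0,\gamma]$ with*
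$$E:=\eta\big(A(v)-\lambda+(X+2\lambda)^2\big)\le f(r).$$

*Proof.* Put $\psi=0.15r-0.45r^2$, so that $\psi\le0.0125$. We must show $E+\psi\le0.58125$.

We may replace $X$ by any $\bar X\ge X$. Indeed, if $\bar\lambda$ works for $\bar X$, take $\lambda=\min\{\gamma,\bar\lambda+(\bar X-X)/2\}$. Then $\lambda\ge\bar\lambda$, and the square does not increase because $X\ge-1\ge-2\gamma$.

**Case 1: $\eta\le0.36$.** Here $v=1.5\eta$. Take $X=1.5(1-2\eta)$ and $\lambda=0$. Then
$$E\le5.28\eta-15.78\eta^2+14.87\eta^3 .$$
Writing $\eta=0.27+x$ with $x\le0.09$, this is at most $0.56793+0.011|x|-2x^2<0.568$. Hence $E+\psi<0.5805$.

In the remaining cases, $t=\sqrt\eta\in[0.6,1]$ and $v=0.9t$. We take $\varphi=1-r$, so that
$$X=w(1-r)-0.9t,\qquad\text{where }w=0.9(1-t^2)/t .$$
Let $\sigma$ be the distance from $\frac14-X$ to the interval $[0,2\gamma]$. We have the identity
$$-\lambda+(X+2\lambda)^2=\tfrac X2-\tfrac1{16}+\big(X+2\lambda-\tfrac14\big)^2 .$$
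So the best $\lambda$ gives
$$E\le P(t)-b\,r+t^2\sigma^2,$$
where $b=0.45\,t(1-t^2)$ is decreasing in $t$ and, with coefficients rounded upward,
$$P(t)=0.45t+2.9636t^2-4.9695t^3+2.1131t^4 .$$
The following values are also rounded upward.

| $t$ | 0.65 | 0.79 | 0.85 | 0.94 | 1 |
|---|---|---|---|---|---|
| $P(t)$ | 0.5571 | 0.5780 | 0.5749 | 0.5639 | 0.5572 |

On $[0.6,1]$, the quadratic $P''$ changes sign once, from negative to positive, at a point of $(0.92,0.93)$. Also $-0.005<P'(0.79)<0$ and $P'(1)<0$. Hence $P$ decreases on $[0.79,1]$, $P<0.579$ on $[0.6,1]$, and $P\le P(0.65)$ on $[0.6,0.65]$.

**Case 2: $0.6\le t\le0.65$.** Here $-0.585\le X\le0.42$, so $\sigma\le0.17$. Also $b>0.15$. Thus $E+\psi\le0.5571+(0.65\cdot0.17)^2<0.57$.

**Case 3: $0.65\le t\le0.94$.** Here $X<\frac14$ and
$$X+2\gamma\ge1-0.9t+\min\{w,\tfrac12\}>\tfrac14 .$$
So $\sigma=0$, and maximizing over $r$ gives $E+\psi\le P(t)+([0.15-b]^+)^2/1.8$. For $t\le0.85$ we have $b>0.106$, and the bound is at most $0.579+0.0011$. For $t\ge0.85$ we have $b>0.049$, and it is at most $0.5749+0.0057$.

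**Case 4: $0.94\le t\le1$.** If $\sigma=0$, then $E+\psi\le0.5639+0.0125$. Otherwise put $x=0.15-r/2$ and $s=0.9(1-t)$. Since $X<0$,
$$0<\sigma=\tfrac14-X-2\gamma\le x-s .$$
Convexity of $P$ gives $P(t)\le0.5572+s/8$. The function $s/8+(x-s)^2$ is convex in $s\in[0,x]$, so $E\le0.5572+\max\{x^2,x/8\}$. Finally,
$$x^2+\psi=0.0225-0.2r^2,\qquad x/8+\psi=0.01875+0.0875r-0.45r^2<0.0231 .$$
Hence $E+\psi<0.5803$. □

The next lemma is the geometric core of the proof. Fix a copy $i$, and write $e_j=j-i$ and $u_z=z-i$. Then
$$c(j,z)-c(j,i)=\|u_z\|^2-2\langle e_j,u_z\rangle .$$
For $j\in N(i)$, define
$$
\begin{aligned}
\Gamma_{ij}={}&\varphi_{ij}\sum_{z\notin F_j}y_z\theta_{iz}\Big(c(j,z)-c(j,i)+\tfrac1{15}\|2e_j+u_z\|^2\Big)\\
&-R_{ij}\Big(\tfrac9{10}\|e_j\|^2+\tfrac35V_{ij}\Big)-\gamma_j\sum_{z\in F_j}y_z\eta_{iz}\,[c(j,z)-c(j,i)]^+ .
\end{aligned}
$$

**Lemma 4.** *For every copy $i$,*
$$\sum_{j\in N(i)}\Gamma_{ij}\le\sum_{j\in N(i)}\Big(\big(f(r_j)+\tfrac35r_j\big)V_{ij}+\tfrac{27}{80}m_j\,c(j,i)\Big).$$

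*Proof.* We drop the index $i$ and put $v_z=v(\eta_z)$ and $A_z=A(v_z)$. The first parenthesis in $\Gamma_j$ satisfies
$$\tfrac{16}{15}\|u_z\|^2-\tfrac{26}{15}\langle e_j,u_z\rangle+\tfrac4{15}\|e_j\|^2\le A_z\|u_z\|^2-2v_z\langle e_j,u_z\rangle+\tfrac{13}{20}\|e_j\|^2,\tag{5}$$
because the difference is $\frac{23}{60}\|e_j+\frac{60}{23}(\frac{13}{15}-v_z)u_z\|^2$. By (3), the last term of (5) contributes $\frac{13}{20}R_j\|e_j\|^2$. Together with $-\frac9{10}R_j\|e_j\|^2$, this leaves $-\frac14R_j\|e_j\|^2$.

We transfer the other two terms of (5) from the clients outside $N(z)$ to those inside. Choose $g$ with $\sum_{j\in N(i)}\varphi_j(e_j-g)=0$, and put $\omega_{jz}=\eta_z+\theta_z\varphi_j\in[0,1]$. By (2),
$$\theta_z\sum_{j\in N(i)\setminus N(z)}\varphi_je_j=\sum_{j\in N(i)\cap N(z)}(\omega_{jz}\,g-\theta_z\varphi_je_j).$$
Using (2) once more, we get
$$
\begin{aligned}
&\sum_{j\in N(i)\setminus N(z)}\theta_z\varphi_j\big(A_z\|u_z\|^2-2v_z\langle e_j,u_z\rangle\big)\\
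&\quad=\sum_{j\in N(i)\cap N(z)}\Big(\eta_zA_z\|u_z\|^2+v_z(\theta_z\varphi_j-\eta_z)\langle e_j,u_z\rangle+v_z\omega_{jz}\langle e_j-2g,u_z\rangle\Big).
\end{aligned}
$$
Therefore $\sum_j\Gamma_j\le\sum_j\big(\sum_{z\in F_j}y_z\alpha_{jz}+\beta_j\big)$, where
$$
\begin{aligned}
\alpha_{jz}&=\eta_zA_z\|u_z\|^2+v_z(\theta_z\varphi_j-\eta_z)\langle e_j,u_z\rangle-\tfrac{\eta_z}4\|e_j\|^2-\gamma_j\eta_z\big[\|u_z\|^2-2\langle e_j,u_z\rangle\big]^+,\\
\beta_j&=\sum_{z\in F_j}y_zv_z\omega_{jz}\langle e_j-2g,u_z\rangle-\tfrac35R_jV_j .
\end{aligned}
$$

If $\eta_z=0$, then $\alpha_{jz}=0$. Otherwise (4) lets us take $X$ and $\lambda$ from Lemma 3. Since $\gamma_j[a]^+\ge\lambda a$ for every real $a$,
$$
\begin{aligned}
\alpha_{jz}&\le\eta_z\Big((A_z-\lambda)\|u_z\|^2+(X+2\lambda)\langle e_j,u_z\rangle-\tfrac14\|e_j\|^2\Big)\\
&\le\eta_z\big(A_z-\lambda+(X+2\lambda)^2\big)\|u_z\|^2\le f(r_j)\|u_z\|^2 .
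\end{aligned}
$$
As $f>0$, it follows that $\sum_{z\in F_j}y_z\alpha_{jz}\le f(r_j)V_j$.

For $\beta_j$, we use $v_z\omega_{jz}\le0.9\sqrt{\eta_z}$, the Cauchy–Schwarz inequality and (4):
$$
\begin{aligned}
\beta_j&\le0.9\,\|e_j-2g\|\sqrt{\varphi_j(R_j+r_j)V_j}-\tfrac35R_jV_j\\
&\le\tfrac{27}{80}\varphi_j\|e_j-2g\|^2+\tfrac35r_jV_j .
\end{aligned}
$$
By the choice of $g$, we have $\sum_j\varphi_j\|e_j-2g\|^2=\sum_j\varphi_j\|e_j\|^2$. The bound $\varphi_j\le m_j$ completes the proof. □

**Lemma 5.** *In every state,*
$$\mathcal LM=0,\qquad\mathcal L\Phi\le0,\qquad\mathcal LQ\le-Q/2,\qquad\mathcal L^+\Phi\le4\Phi,\qquad\mathcal L^+Q\le\Phi .$$

*Proof.* First, $\mathcal LM=y(I)-\sum_iy_i\big(\sum_zy_z\theta_{iz}+\tau_i\big)=0$.

**Passive clients.** Opening $z\in F_j$ changes $\Phi_j$ by at most $G_j-[q_j-c(j,z)]^+$. These moves contribute at most $m_jG_j-G_j/\gamma_j\le-G_j$. The other moves contribute at most $G_j$, since each copy is removed at total rate one and $q_j$ cannot increase. So $\mathcal L\Phi_j\le0$. The same bounds give $\mathcal L^+\Phi_j\le2G_j\le2\Phi_j$.

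**Active clients.** Fix an active client $j$. After $z\in F_j$ opens, its potential is at most
$$c(j,z)-\gamma_j\sum_{i\in F_j}y_i\eta_{iz}[c(j,z)-c(j,i)]^+ .$$
Hence the openings in $F_j$ contribute at most
$$r_jC_j-m_jr_jq_j-m_j\big(\tfrac9{10}C_j+\tfrac3{10}W_j\big)-\gamma_j\sum_{i,z\in F_j}y_iy_z\eta_{iz}[c(j,z)-c(j,i)]^+.\tag{6}$$

Under all other moves, $j$ stays active. By (3), these moves remove each $i\in F_j$ at total rate $o_{ij}+\tau_i=R_{ij}+r_j$. We bound their effect on the three terms of $\Phi_j$.

After $z$ opens, the new value of $q_j$ is at most $\varphi_{ij}c(j,z)+(1-\varphi_{ij})q_j$ for every $i\in F_j$. By (3), the term $r_jq_j$ therefore contributes at most
$$m_jr_jq_j+\sum_{i\in F_j}y_i\varphi_{ij}\sum_{z\notin F_j}y_z\theta_{iz}\,c(j,z).\tag{7}$$
The term $\frac{19}{10}C_j$ contributes
$$-\tfrac{19}{10}\sum_{i\in F_j}y_i(R_{ij}+r_j)\,c(j,i).\tag{8}$$
With $O_{ii'}=\sum_{z\notin F_j}y_z\theta_{iz}\theta_{i'z}$, the term $\frac3{10}W_j$ contributes
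$$-\tfrac35\sum_{i\in F_j}y_i(R_{ij}+r_j)V_{ij}+\tfrac3{10}\sum_{i,i'\in F_j}y_iy_{i'}O_{ii'}\|i-i'\|^2.\tag{9}$$

Since $(1-\varphi_{ij})O_{ii'}\le(1-\varphi_{ij})o_{ij}\le r_j$, and likewise for $i'$,
$$O_{ii'}\le r_j+\min\{\varphi_{ij},\varphi_{i'j}\}\,O_{ii'} .$$
For fixed $z\notin F_j$ and $s\in[0,1]$, apply (1) with $x=(2j+z)/3$ and the weights $y_i\theta_{iz}\mathbf 1[\varphi_{ij}>s]$, $i\in F_j$. These weights sum to at most one. Integrating over $s$ gives
$$\sum_{i,i'\in F_j}y_iy_{i'}\min\{\varphi_{ij},\varphi_{i'j}\}\theta_{iz}\theta_{i'z}\|i-i'\|^2\le\tfrac29\sum_{i\in F_j}y_i\varphi_{ij}\theta_{iz}\|2j+z-3i\|^2 .$$
So (9) is at most
$$-\tfrac3{10}r_jW_j-\tfrac35\sum_{i\in F_j}y_iR_{ij}V_{ij}+\tfrac1{15}\sum_{i\in F_j}y_i\varphi_{ij}\sum_{z\notin F_j}y_z\theta_{iz}\|2j+z-3i\|^2.\tag{10}$$

Add (6), (7), (8) and (10), and use $R_{ij}=\varphi_{ij}o_{ij}$. The terms containing $q_j$ cancel, and we obtain
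$$\mathcal L\Phi_j\le-\tfrac9{10}C_j-\tfrac3{10}W_j+\sum_{i\in F_j}y_i\Gamma_{ij}.$$
Now sum over the active clients. By Lemma 4 and $W_j\le2m_jC_j$,
$$
\begin{aligned}
\sum_j\mathcal L\Phi_j&\le\sum_j\Big(\big(\tfrac9{32}+\tfrac9{20}r_j+\tfrac9{20}r_j^2\big)W_j+\tfrac{27}{80}m_jC_j-\tfrac9{10}C_j\Big)\\
&\le\tfrac9{10}\sum_j\big((1-r_j)(1+r_j+r_j^2)-1\big)C_j\le0 .
\end{aligned}
$$
This proves $\mathcal L\Phi\le0$.

**The remaining bounds.** For active $j$, the quantity $\mathcal L^+\Phi_j$ is at most $C_j$ plus (7). In (7), use $c(j,z)\le2c(j,i)+2\|z-i\|^2$. By (2) and (3), the double sums in (7) add up over all active clients to at most $\sum_j(2C_j+2W_j)\le6\sum_jC_j$. The active clients thus contribute at most $\sum_j(7C_j+r_jq_j)$, and $\mathcal L^+\Phi\le4\Phi$ follows.

Each existing term of $Q$ never increases, and it decreases at a rate at least equal to its value. A new term $G_j\le c(j,z)/2$ appears only when an active client has some $z\in F_j$ opened. The new terms contribute at most $\frac12\sum_{j\text{ active}}C_j$. This gives both claims about $Q$. □

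## 4. The Polynomial-Time Algorithm and the Main Result

Lemma 5 preserves the number of centers only on average. We now enforce the bound $k$. Fix a rational $\varepsilon\in(0,10^{-3}]$ and put
$$\chi=\frac{\varepsilon^2}{40},\qquad\delta=\frac{\chi^2\varepsilon^2}{128},\qquad K=\Big\lceil\frac4{\varepsilon\delta}\Big\rceil,\qquad\zeta=\frac\varepsilon K,\qquad U=\mathrm{LP}(k).$$
If $k\le K$, we find an optimum by enumeration. If $U=0$, Lemma 1 finds one. Otherwise, let $T$ be the largest integer in $[0,k]$ with $\mathrm{LP}(k-T)\le200U$. We run Algorithm 3 if $T\ge K$, and Algorithm 4 if $T<K$.

The *load* of a copy $i$ is $\sum_{j\in N(i)}c(j,i)$. No move increases a load.

**Lemma 6.** *If $T\ge K$, we can construct in polynomial time a state with*
$$M\le k-\varepsilon T,\qquad\Phi\le(1+400\varepsilon)U,\qquad Q\le U,$$
*in which every load is at most $2\delta U$.*

*Proof.* By convexity, $\mathrm{LP}(k-2\varepsilon T)\le(1+400\varepsilon)U\le2U$. Take the system of an optimal solution, with $S$ empty and all clients active. Then $\sum_jC_j\le U$, and by optimality $c(j,i)\le p_j$ for $i\in F_j$. We make three changes.

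First, fewer than $2/\delta$ clients have $\min\{p_j,c(j,\mathcal F)\}>\delta U$. For each of them, open its nearest facility and set $F_j=\emptyset$.

Second, suppose a remaining pair $i\in F_j$ has $c(j,i)>\delta U$. Then $p_j>\delta U$, so $c(j,\mathcal F)\le\delta U$. Replace $i$ in $F_j$ by a new copy of weight $y_i$ at the facility nearest to $j$. All such replacements add weight at most $1/\delta$.

Third, for each copy $i$ of load above $2\delta U$, divide $N(i)$ greedily into groups of load at most $2\delta U$, all but one having load above $\delta U$. Replace $i$ by one copy of weight $y_i$ for each group. This adds weight at most $1/\delta$.

The total opening grows by at most $4/\delta\le\varepsilon T$. Neither $\sum_jC_j$ nor $\sum_j(\frac52C_j+r_jq_j)$ increases. □

For a state with $M<k$, define
$$\Phi'=\Phi+\varepsilon Q,\qquad B=\frac{\varepsilon^2TU}{k-M},\qquad\Psi=\Phi'+B .$$

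**Algorithm 3** Rounding, for $T\ge K$

1. Construct the state of Lemma 6, and let $\nu$ be its number of copies.
2. While $Q>\varepsilon U$, run Algorithm 1 for every copy, to the precision given in Section 4.2. Among the moves Delete$(i)$ and Open$(z,\kappa)$ with $\kappa\in\{1/\nu,2/\nu,\dots,1\}$, perform one that keeps $M<k$ and does not increase $\Psi$.
3. Apply Lemma 1 to the active clients with their current values $q_j$. Output the resulting centers together with $S$.

**Algorithm 4** Enumeration, for $T<K$

1. For each integer $t$ with $k-K<t\le k$, use Lemma 1 to find a set $S_t$ with $|S_t|\le t$ and $\operatorname{cost}(S_t)\le100\,\mathrm{OPT}_t$.
2. Enumerate all $S'\subseteq\mathcal F$ with $|S'|=t$ and $|S'\triangle S_t|\le810/(\zeta\varepsilon^2)$.
3. For each $S'$, partition the clients by their nearest point of $S'$. For each part, choose a facility $i$ minimizing the sum of $\min\{p_j,c(j,i)\}$ over that part.
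4. Output the cheapest solution found.

### 4.1 Approximation ratio analysis

**Lemma 7.** *If $T\ge K$, Step 2 of Algorithm 3 always finds a move. The output has at most $k$ centers and cost at most $(1+502\varepsilon)U$.*

*Proof.* Initially $\Psi\le(1+402\varepsilon)U\le2U$. Consider a state reached by the algorithm with $Q>\varepsilon U$, and put $J=k-M$. From $B\le2U$ we get
$$J\ge\varepsilon^2T/2\ge64/\chi^2 .$$

The state yields a feasible solution of $\mathrm{LP}(M)$. Each active client uses $F_j$ and takes the option defining $q_j$ for the remaining fraction $r_j$. Each passive client takes that option entirely. The value is at most $5\Phi\le10U$. By the definition of $T$, this forces $M>k-T-1$. Hence $J\le2T$ and
$$B\ge\varepsilon^2U/2.\tag{11}$$

Put $\mu=B/(J-1)$. By Lemma 5,
$$\mathcal L\Phi'+\chi\,\mathcal L^+\Phi'+\mu\,\mathcal LM\le-\varepsilon^2U/2+10\chi U=-\varepsilon^2U/4.\tag{12}$$
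Section 4.2 shows that using the computed values of $\theta$ in the moves, with the rates unchanged, alters the left side by at most $\varepsilon^2U/4$. So some move Open$(z,1)$ or Delete$(i)$ satisfies
$$\Delta\Phi'+\chi[\Delta\Phi']^++\mu\,\Delta M\le0.\tag{13}$$
The rest of the proof uses only $\theta_{iz}\in[0,1]$. Put $L=\chi J/4$, so that $L\ge16/\chi$.

**Case 1: $\Delta M\ge0$.** Then $\Delta M\le1$, so $M$ stays below $k$. Moreover,
$$\Delta B=\frac{B\,\Delta M}{J-\Delta M}\le\mu\,\Delta M\le-\Delta\Phi' .$$

**Case 2: $\Delta M=-w$ with $0<w\le L$.** Since $J+L\le(1+\chi)(J-1)$, inequality (13) gives
$$\Delta\Phi'\le\frac{\mu w}{1+\chi}\le\frac{Bw}{J+w}=-\Delta B .$$

**Case 3: $\Delta M=-w$ with $w>L$.** The move must be Open$(z,1)$ for some $z$. Let $h(\kappa)$ be the change of $\Phi'$ under Open$(z,\kappa)$. By (13), $h(1)\le\mu w/(1+\chi)$.

The function $h$ is convex, because each $W_j$ is a convex quadratic in $\kappa$ and all other terms are affine. At $\kappa=0$, only clients of $N(z)$ can increase $\Phi'$, each by at most $2c(j,z)$. So $h(0)\le4\delta U$.

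Under Open$(z,\kappa)$, the value $M$ decreases by $\kappa(w+1-y_z)-(1-y_z)$, where $w+1-y_z\le\nu$. Take the least multiple $\kappa$ of $1/\nu$ for which this decrease is at least $L$. The decrease is then at most $L+1$, so $\kappa w\le L+2$. By (11), $4\delta U\le\frac\chi4\cdot\frac{BL}J$. Therefore
$$
\begin{aligned}
h(\kappa)&\le\frac{\mu(L+2)}{1+\chi}+4\delta U\le\frac{BL}J\left(\frac{1+2/L}{(1-1/J)(1+\chi)}+\frac\chi4\right)\\
&\le\frac{BL}J\Big(1-\frac\chi4\Big)\le\frac{BL}{J+L}\le-\Delta B .
\end{aligned}
$$

In each case there is a move with $\Delta\Psi\le0$. Every move removes a copy, so the loop ends. By Lemma 1, the output has at most $\lceil M\rceil\le k$ centers. Its cost is at most
$$\sum_{j\text{ active}}(100C_j+r_jq_j)+\sum_{j\text{ passive}}q_j\le\Phi+100Q\le(1+502\varepsilon)U.\qquad\square$$

**Lemma 8.** *If $T<K<k$, Algorithm 4 outputs at most $k$ centers of cost at most $(1+12\varepsilon)\mathrm{OPT}_k$.*

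*Proof.* By the definition of $T$ and Lemma 1,
$$\mathrm{OPT}_{k-K}\ge\tfrac25\,\mathrm{LP}(k-K)>80U\ge2\,\mathrm{OPT}_k .$$
Since $(1+\zeta)^K\le1+2\varepsilon$, some integer $t\in(k-K,k]$ satisfies $\mathrm{OPT}_{t-1}>(1+\zeta)\mathrm{OPT}_t$. Take the largest such $t$. Then $t\ge2$ and $Y:=\mathrm{OPT}_t\le(1+2\varepsilon)\mathrm{OPT}_k$. Also $Y>0$, because $U>0$.

Let $O$ be an optimal solution with at most $t$ centers. By the choice of $t$, it has exactly $t$. Assign each client to a nearest center of $O$. For $o\in O$, let $\mathcal D_o$ be its clients and $\varrho_o=d(o,O\setminus\{o\})$. Let $Y_o$ and $Y_o'$ be the costs of $\mathcal D_o$, including penalties, under $O$ and under $S_t$. Call $o$ *bad* if $d(o,S_t)>\varepsilon\varrho_o$.

We use the inequality $\min\{p,(a+b)^2\}\le2\min\{p,a^2\}+2\min\{p,b^2\}$ twice. Closing $o$ increases the cost by more than $\zeta Y$, so
$$\zeta Y<Y_o+2\sum_{j\in\mathcal D_o}\min\{p_j,\varrho_o^2\}.$$
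If $o$ is bad, then $\varepsilon\varrho_o\le d(j,o)+d(j,S_t)$ for every $j$, and hence
$$\zeta Y<Y_o+4\varepsilon^{-2}(Y_o+Y_o').$$
Summing shows that at most $405/(\zeta\varepsilon^2)$ centers are bad.

Let $s(o)=o$ if $o$ is bad, and otherwise let $s(o)$ be a point of $S_t$ nearest to $o$. Since $d(o,s(o))\le\varepsilon\varrho_o$, these $t$ points are distinct. The set $S'=\{s(o):o\in O\}$ differs from $S_t$ in at most twice as many points as there are bad centers, so it is enumerated.

Suppose $j\in\mathcal D_o$ lies in the part of $s(o')$ with $o'\ne o$. Then
$$d(j,o')\le d(j,o)+\varepsilon(\varrho_o+\varrho_{o'})\le d(j,o)+2\varepsilon\big(d(j,o)+d(j,o')\big).$$
So serving the part of each $s(o')$ by $o'$ costs at most $\big(\frac{1+2\varepsilon}{1-2\varepsilon}\big)^2Y\le(1+9\varepsilon)Y$. Step 3 does at least as well. □

**Theorem 1.** *For every fixed $\varepsilon>0$, there is a deterministic polynomial-time algorithm for the $k$-means problem with penalties that returns a set $S$ of at most $k$ centers with*
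$$\operatorname{cost}(S)\le(1+\varepsilon)\Big(\frac52\sum_{j\notin P}c(j,O)+\sum_{j\in P}p_j\Big)$$
*for every set $O$ of at most $k$ centers and every $P\subseteq\mathcal D$. This holds both when centers must lie in a given finite set and when they may lie anywhere in $\mathbb R^\ell$. In particular, the problem has a $(5/2+\varepsilon)$-approximation algorithm.*

*Proof.* In the discrete problem, both $U$ and $\mathrm{OPT}_k$ are at most the expression in parentheses. The bound follows from Lemmas 7 and 8 after rescaling $\varepsilon$. The reduction in Section 2 extends it to arbitrary centers. The running time is bounded below. □

### 4.2 Algorithm running time analysis

Algorithm 3 performs at most $\nu$ moves, each chosen from $O(\nu^2)$ candidates, and $\nu$ is polynomial in the input size. The only irrational quantities it needs are the $\theta_{iz}$.

By (4), $H$ has a maximizer in the box $\prod_j[0,m_j]$, where its gradient is polynomially bounded. The ellipsoid method (Grötschel et al., 1988) finds a point of this box whose value is within $\xi$ of the maximum, in time polynomial in the size of the state and $\log(1/\xi)$. Let $\tilde Z_z$ and $\tilde\theta_{iz}$ be the corresponding values. The second derivative of the logarithm is at most $-1/n^2$ on $[1,n]$, so
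$$\sum_{z:\,a_z\ge1}y_z(\tilde Z_z-Z_z)^2\le2n^2\xi .$$
Since $|\tilde\theta_{iz}-\theta_{iz}|\le|\tilde Z_z-Z_z|$, we obtain
$$\sum_zy_z|\tilde\theta_{iz}-\theta_{iz}|\le n\sqrt{2\nu\xi}.$$
Rounding each $\tilde\theta_{iz}$ down to a multiple of $\xi$ adds at most $\nu\xi$.

The changes of $\Phi'$ and $M$ under Open$(z,1)$ are polynomials of degree at most two in $(\theta_{iz})_{i\ne z}$. Their coefficients, as well as $\mu\le2U$ and $1/U$, are at most $2^{\operatorname{poly}}$ in absolute value, where the polynomial is in the input size. Hence a single value $\xi=2^{-\operatorname{poly}}$, fixed in advance, makes the error in (12) at most $\varepsilon^2U/4$. Each move lengthens the weights by a fixed polynomial number of bits. So Algorithm 3 runs in polynomial time.

We have $K=O(\varepsilon^{-7})$ and $1/(\zeta\varepsilon^2)=O(\varepsilon^{-10})$. Algorithm 4 and the enumeration for $k\le K$ therefore take $|\mathcal F|^{O(\varepsilon^{-10})}$ times a polynomial. For arbitrary centers, $|\mathcal F|=n^{O(1/\varepsilon)}$.

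## 5. Discussion

We have obtained the ratio $5/2+\varepsilon$ for the $k$-means problem with penalties in deterministic polynomial time, with a factor of only $1+\varepsilon$ on the penalties.

A simple example shows why the pairwise term is needed. Put copies of weight $1/2$ at the even integers and clients with large penalties at the odd integers, each using its two neighbors. Large regular polygons approximate this configuration. For the potential $r_jq_j+(1+b_0)C_j+\frac{b_1}2W_j$, which corresponds to the ratio $1+b_0+b_1$, our moves give
$$\mathcal L\Phi_j=2-\tfrac54b_0-\tfrac32b_1 .$$
Without the pairwise term, this analysis cannot go below $13/5$. With any $b_0,b_1\ge0$, it cannot go below $7/3$. We do not know whether $7/3$ can be reached. The rounding also never uses the freedom to move a center within $\mathbb R^\ell$, which might allow a smaller ratio for the continuous problem.
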